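# Multi-objective FISTA on two convex quadratics: doubly exponential instability and PosSLP-completeness for rational Chambolle–Dossal momentum

Claude

*Autonomous unpublished manuscript*

## Abstract

Tanabe, Fukuda and Yamashita introduced a multi-objective FISTA with momentum parameters $(a,b)$ and proved, under a boundedness assumption, that its iterates converge when $a>0$. We ask whether this can be strengthened to stability of the iterates or to efficient computability of their limit. We prove lower bounds for two unconstrained quadratic objectives whose Hessians are arbitrarily close to the identity, with the dimension allowed to grow. For every admissible $(a,b)$, the worst-case Hölder exponent of the $k$-th iterate, as a function of the initial point, lies between $2^{-k}$ and $2^{1-k}$ for $k\ge3$. For rational $a$ and $b=a^2/4$, approximating the limit to a given number of bits is polynomial-time equivalent to PosSLP, although the iterates converge linearly. For the same parameters, there are problems of bit size polynomial in $N$ on which moving the initial point by at most $2^{-2^N}$ moves the limit by at least one.

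## 1 Introduction

The subject of this paper is the problem
$$\min_{x\in\mathbf R^n}\ (F_1(x),\dots,F_m(x)),\qquad F_i=f_i+g_i,$$
where each $f_i$ is convex with Lipschitz gradient and each $g_i$ is closed, proper and convex. Our examples need only $m=2$, $g_i=0$ and strongly convex quadratic $f_i$.

Descent methods such as that of Fliege and Svaiter (2000) solve this problem without fixing weights in advance. Tanabe, Fukuda and Yamashita (2022a) extended the FISTA of Beck and Teboulle (2009) to this setting. They then introduced the momentum rule
$$t_{k+1}=\sqrt{t_k^2-at_k+b}+\tfrac12,\qquad a\in[0,1),\quad b\in[a^2/4,1/4],$$
which contains the rule of Chambolle and Dossal (2015) as the case $b=a^2/4$. Under a boundedness assumption on the Pareto set, they proved an $O(1/k^2)$ rate for a merit function, and convergence of the iterates when $a>0$ (Tanabe et al., 2022b). Point convergence at the critical momentum was later proved for one objective by Jang and Ryu (2025) and Boţ, Fadili and Nguyen (2025). For subsequent multi-objective results, see Yin (2025) and Huang (2026).

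Point convergence assigns a solution to every initial point. With one strongly convex objective, that solution is the unique minimizer. With several, it is a trade-off selected by the algorithm. However, the convergence theorem does not say whether this selection can be reproduced by a finite-precision computation.

The closest stability results concern one objective or one step. For Nesterov's method, Attia and Koren (2021) showed that $k$ steps amplify a perturbation by $O(k)$ on convex quadratics, and by $e^{\Theta(k)}$ on the worst smooth convex functions. For several objectives, Svaiter (2018) proved that the steepest descent direction has optimal Hölder exponent $1/2$; see also Huang and Chen (2026). One accelerated step is also $1/2$-Hölder (Tanabe et al., 2022a, Proposition 4.1). These results do not decide whether the square-root loss can recur along a run on a quadratic problem.

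This paper proves three results for two quadratics with Hessians arbitrarily close to the identity, in growing dimension.

1. For every $(a,b)$, the loss can recur at all steps but one. The worst-case Hölder exponent of the $k$-th iterate is therefore $2^{-k}$ up to a factor of two.
2. For every $(a,b)$, the iteration can evaluate bounded circuits of clipped multiplication and division gates exactly, with polynomial overhead.
3. For rational $a$ and $b=a^2/4$, approximating an iterate or the limit is polynomial-time equivalent to PosSLP. A doubly exponentially small change of the initial point can also move the limit by one.

PosSLP is the problem of deciding the sign of an integer given by an arithmetic circuit. It captures polynomial-time computation with exact unit-cost arithmetic, and the sum-of-square-roots problem reduces to it (Allender et al., 2009). We know of no polynomial-time algorithm for it, and Bürgisser and Jindal (2024) give conditional evidence that none exists.

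PosSLP-hardness is known for exact semidefinite feasibility (Tarasov and Vyalyi, 2008) and for approximating an exact Nash equilibrium (Etessami and Yannakakis, 2010). From the latter work we take the idea of amplifying a doubly exponentially small gap. Predicting the output of a particular algorithm is also known to be hard for the simplex method (Fearnley and Savani, 2015) and for online gradient descent (Chatziafratis et al., 2019). Those results rely on exponentially long runs, whereas polynomially many iterations suffice here.

Section 2 recalls the method. Section 3 treats the Hölder exponent, Section 4 the simulation of circuits, and Section 5 the limit.

## 2 Preliminaries

### 2.1 Definitions and notations

Norms are Euclidean, and $[t]_+=\max\{t,0\}$. Fix a rational $\eta\in(0,1/2]$. Let $\mathcal Q_\eta$ be the set of pairs $(f_1,f_2)$ of quadratic polynomials, in any dimension, such that
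$$(1-\eta)I\preceq\nabla^2f_i\preceq I\qquad(i=1,2).$$
The merit function
$$u_0(x)=\sup_z\min_i\,[f_i(x)-f_i(z)]$$
is nonnegative and vanishes exactly at the weakly Pareto optimal points.

We fix $a\in[0,1)$ and $b\in[a^2/4,1/4]$. The *rational case* means that $a$ is rational and $b=a^2/4$. All polynomial bounds may depend on $a$, $b$ and $\eta$.

A straight-line program of length $N$ starts with $Z_0=1$ and defines each of $Z_1,\dots,Z_N$ as the sum, difference or product of two earlier values. **PosSLP** asks whether $Z_N>0$.

We use two standard tools (Schrijver, 1986). First, rational linear systems and linear programs can be solved in polynomial time. Second, Stiemke's lemma states that $M\omega=0$ has a strictly positive solution unless $M^\top c$ is nonnegative and nonzero for some $c$.

By *interpolation* we mean the following fact. If some polynomials have distinct degrees, all smaller than the number of distinct nodes $s_\nu$, then their sums $\sum_\nu c_\nu P(s_\nu)$ can be prescribed arbitrarily. The weights $c_\nu$ can be chosen to depend linearly on the prescribed values.

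### 2.2 The accelerated method for two quadratic objectives

On $\mathcal Q_\eta$ the step parameter $\ell=1$ is admissible, and the subproblem objective is
$$\varphi(z;x,y)=\max_{i=1,2}\big[\langle\nabla f_i(y),z-y\rangle+f_i(y)-f_i(x)\big]+\tfrac12\|z-y\|^2 .$$
We omit the stopping test, since we study the whole sequence.

**Algorithm 1** (Tanabe et al., 2022b). Given $x^0$, set $y^1=x^0$ and $t_1=1$. For $k=1,2,\dots$:

1. $x^k=\operatorname{argmin}_z\varphi(z;x^{k-1},y^k)$;
2. $t_{k+1}=\sqrt{t_k^2-at_k+b}+1/2$ and $\gamma_k=(t_k-1)/t_{k+1}$;
3. $y^{k+1}=x^k+\gamma_k(x^k-x^{k-1})$.

Put $\gamma_0=0$ and $x^{-1}=x^0$. Section 3 of that paper shows that $(1-a)/2\le t_{k+1}-t_k\le1$. Hence
$$\gamma_1=0,\qquad 0<\gamma_k<1\ \ (k\ge2),\qquad 1-\gamma_k\le\frac4{(1-a)k}\ \ (k\ge1).\tag{1}$$
In the rational case, $\gamma_k=(k-1)/(k+2/(1-a))$.

**Lemma 2.1.** Let $h=f_2-f_1$, $z^k=y^k-\nabla f_1(y^k)$ and
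$$\Delta_k(h)=h(y^k)+\langle\nabla h(y^k),z^k-y^k\rangle-h(x^{k-1}).$$
Then
$$x^k=z^k-\lambda_k\nabla h(y^k),\qquad \lambda_k=\min\Big\{1,\frac{[\Delta_k(h)]_+}{\|\nabla h(y^k)\|^2}\Big\},$$
where $\lambda_k=0$ if $\nabla h(y^k)=0$.

*Proof.* Up to a constant, the subproblem objective is $\frac12\|z-z^k\|^2+[\Delta_k(h)+\langle\nabla h(y^k),z-z^k\rangle]_+$. The stated point satisfies its optimality condition. ∎

The next lemma is a routine energy estimate. It shows that slow convergence plays no part in our lower bounds.

**Lemma 2.2.** On $\mathcal Q_\eta$, the iterates converge to a weakly Pareto optimal point $x^\infty$. For all $k\ge0$:

(i) $f_i(x^\infty)\le f_i(x^k)+\frac14\|x^k-x^{k-1}\|^2$ for $i=1,2$;

(ii) $\|x^k-x^\infty\|\le30\,(3/4)^{k/4}\|\nabla f_1(x^0)\|$.

*Proof.* Write $d^k=x^k-x^{k-1}$ and $\varphi=\varphi(\cdot\,;x^{k-1},y^k)$. The Hessian bounds give $\varphi(x^k)\ge f_i(x^k)-f_i(x^{k-1})$ and $\varphi(x^{k-1})\le\frac\eta2\|x^{k-1}-y^k\|^2$. Since $\varphi$ is $1$-strongly convex,
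$$f_i(x^k)+\tfrac12\|d^k\|^2\le f_i(x^{k-1})+\tfrac14\|d^{k-1}\|^2.\tag{2}$$
Thus $W_k=u_0(x^k)+\frac14\|d^k\|^2$ satisfies $W_{k-1}-W_k\ge\frac14\|d^k\|^2$.

For $f=f_1+\lambda_kh$ we have $x^k=y^k-\nabla f(y^k)$, so $\|\nabla f(x^k)\|\le\eta\|x^k-y^k\|$. It follows that
$$u_0(x^k)\le f(x^k)-\min f\le\|\nabla f(x^k)\|^2\le\tfrac12\big(\|d^k\|^2+\|d^{k-1}\|^2\big).$$
Therefore $W_k\le3(W_{k-2}-W_k)$, that is, $W_k\le\frac34W_{k-2}$ for $k\ge2$.

As $W_0\le\|\nabla f_1(x^0)\|^2$, we get $\|d^k\|\le2(3/4)^{(k-1)/4}\|\nabla f_1(x^0)\|$. Summation gives convergence and (ii), and (2) gives (i). Finally, $u_0(x^\infty)=0$ by lower semicontinuity. ∎

All our examples have
$$f_1(x)=\tfrac12\langle x,(I-S)x\rangle\tag{3}$$
with $S$ diagonal, so that $z^k=Sy^k$. For $j\ge0$, define polynomials by $P_{j-1,j}=0$, $P_{j,j}=1$ and
$$P_{k,j}(s)=s\big[(1+\gamma_{k-1})P_{k-1,j}(s)-\gamma_{k-1}P_{k-2,j}(s)\big]\qquad(k>j).\tag{4}$$
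By induction, $P_{k,j}$ has degree $k-j$, and
$$|P_{k,j}(s)|\le(3s)^{(k-j)/2}\qquad(0<s\le1/3,\ k\ge j).\tag{5}$$
If $x^k=Sy^k+c^k$ for all $k\ge1$, then linearity gives
$$x^k=P_{k,0}(S)x^0+\sum_{j=1}^kP_{k,j}(S)c^j.\tag{6}$$
The point $Sy^k$ is the same sum without the term $j=k$.

## 3 Sensitivity of the iterates and Hölder exponent analysis

The main theorem of this section determines the worst-case exponent up to a factor of two.

**Theorem 3.1.** For every admissible $(a,b)$, the following hold.

(i) For every pair in $\mathcal Q_\eta$, the map $x^0\mapsto x^k$ is Hölder continuous with exponent $2^{-k}$ on bounded sets.

(ii) For every $K\ge3$, there are a pair in $\mathcal Q_\eta$ on $\mathbf R^{K+2}$, a bounded set and $c>0$ with the following property. For all small $\delta>0$, the set contains two initial points at distance $\delta$ whose $K$-th iterates are at least $c\,\delta^{2^{1-K}}$ apart.

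Part (i) iterates the known one-step estimate. Part (ii) is the new statement.

*Proof of (i).* Let $p$ and $p'$ minimize $\varphi=\varphi(\cdot\,;x,y)$ and $\varphi'=\varphi(\cdot\,;x',y')$, with the parameters in a bounded set. The minimizers are bounded by Lemma 2.1. Strong convexity gives
$$\|p-p'\|^2\le(\varphi-\varphi')(p')-(\varphi-\varphi')(p)=O(\|x-x'\|+\|y-y'\|).$$
Induction on $k$ proves the claim. ∎

*Proof of (ii).* Write $x=(\xi,w)\in\mathbf R^{K+1}\times\mathbf R$. In (3), take $S=\operatorname{diag}(S_0,s)$ with distinct entries in $[\eta/3,2\eta/3]$. Choose $p\in\mathbf R^{K+1}$ with no zero entry and $\|p\|\le\eta/3$, and set
$$v(\xi)=1+\langle p,\xi\rangle,\qquad h(\xi,w)=-w\,v(\xi).$$
Then $(f_1,f_1+h)\in\mathcal Q_\eta$.

At step $k$, let the subscripts $x,y,z$ denote values at $x^{k-1},y^k,z^k$. Lemma 2.1 becomes
$$\begin{gathered}\Delta_k=w_xv_x-w_yv_z+(1-s)w_yv_y,\qquad \|\nabla h(y^k)\|^2=v_y^2+\|p\|^2w_y^2,\\ w^k=sw_y+\lambda_kv_y,\qquad \xi^k=S_0\xi_y+\lambda_kw_yp.\end{gathered}\tag{7}$$
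In particular, the run from $(\xi^0,0)$ is $(\bar\xi^k,0)$, where $\bar\xi^k=P_{k,0}(S_0)\xi^0$.

Put $\bar V_1=1$ and $\bar V_k=\gamma_k\bar V_{k-1}/(1+\gamma_k)$ for $k\ge2$. By (1), for $k\ge2$,
$$\mu_k:=\bar V_{k-1}-(1+\gamma_{k-1})\bar V_k=\bar V_{k-1}\frac{1-\gamma_{k-1}\gamma_k}{1+\gamma_k}>0 .$$
Fix $\kappa\in(0,1)$ with $\kappa^2<\min_{3\le k\le K}\mu_k$, and define
$$e_1=e_2=\kappa\sqrt\delta,\qquad e_k=\kappa\sqrt{e_{k-1}}\quad(k\ge3).$$
By interpolation, choose $\xi^0$ so that the values $V_k=v(\bar\xi^k)$ satisfy
$$V_0=e_1,\qquad V_1=1,\qquad(1+\gamma_k)V_k-\gamma_kV_{k-1}=e_{k+1}\quad(2\le k\le K).$$
As $\delta\to0$, the point $\xi^0$ stays bounded and $V_k\to\bar V_k$ for $1\le k\le K$.

We claim that the run from $(\xi^0,-\delta)$ satisfies, for $1\le k\le K$,
$$w^k\ge(1-o(1))e_k,\qquad w^k=O(e_k),\qquad\xi^k-\bar\xi^k=O(e_k).\tag{8}$$

At step 1, we have $\Delta_1=(1+o(1))\delta$ and $\|\nabla h(y^1)\|^2=(\kappa^2+o(1))\delta$. Hence $\lambda_1=1$, $w^1=e_1-s\delta$ and $\xi^1-\bar\xi^1=-\delta p$.

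At step 2, we have $y^2=x^1$. Thus $\Delta_2=(2-s-\bar V_2+o(1))w^1$ and $\|\nabla h(y^2)\|^2=1+o(1)$. It follows that $0<\lambda_2<1$ and $w^2=(2-\bar V_2+o(1))w^1$. Since $\bar V_2<1$, claim (8) holds for $k=2$.

Let $k\ge3$. The induction hypothesis gives $w_y=O(e_{k-1})$, and $w_y\le(1+\gamma_{k-1})w_x$ because $w^{k-2}>0$. It also gives
$$v_x\to\bar V_{k-1},\qquad v_z\to\bar V_k>0,\qquad v_y=e_k+O(e_{k-1}).$$
Since $e_{k-1}=o(e_k)$, equation (7) yields
$$\Delta_k\ge(\mu_k-o(1))e_{k-1},\qquad\|\nabla h(y^k)\|^2=(\kappa^2+o(1))e_{k-1}.$$
Therefore $\lambda_k=1$, $w^k=(1+o(1))e_k$ and $\xi^k-\bar\xi^k=O(e_{k-1})$. This proves (8). The result follows from $e_K\ge\kappa^2\delta^{2^{1-K}}$. ∎

**Remark 3.2.** On this problem, determining $x^K$ to $r$ bits requires $2^{K-1}r-O_K(1)$ bits of $x^0$ as $r\to\infty$. For one smooth convex objective, $r+O(K)$ bits suffice, because each step is Lipschitz with an absolute constant.

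## 4 Simulation of circuits by the iterates

Sensitivity alone does not exclude some other efficient way of computing the iterates. To address this, we show that the iteration can be programmed.

Define the gate
$$G(A,B,C)=\min\{C,[AB]_+/C\}\quad(C>0),\qquad G(A,B,0)=0.$$
A *circuit* has an input $\theta\in[0,1]$ and values $o_j=G(A_j,B_j,C_j)$ for $j=1,\dots,N$. Here $A_j,B_j,C_j$ are affine functions of $(\theta,o_1,\dots,o_{j-1})$ with rational coefficients. We require $C_j\in[0,1]$ for every input, so that $o_j\in[0,1]$.

**Theorem 4.1.** Let a circuit with $N$ gates be given.

(i) For every admissible $(a,b)$, there are a pair in $\mathcal Q_\eta$ in dimension $O(N^7)$, an affine map $\theta\mapsto x^0$, an index $K=O(N^6)$ and $c>0$ such that a fixed coordinate of $x^K$ equals $c\,o_N(\theta)$ for all $\theta\in[0,1]$.

(ii) In the rational case, such data can be chosen rational and computed in polynomial time. The dimension is then polynomial in the bit size of the circuit.

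Most steps of the construction are gradient steps for $f_1$, and gate $j$ is evaluated at one time $k_j$. Three lemmas prepare the proof. The first prevents a gate from interfering after it has been used. The second routes outputs to later gates. The third keeps $f_2$ inactive between gate times.

Set
$$s_*=\frac{\eta^2}{1000},\qquad T=\Big\lceil\frac{100N^3}{s_*}\Big\rceil,\qquad H=T(N^3+N),\qquad k_0=\Big\lceil\frac{6400H}{1-a}\Big\rceil .$$
The *gate times* and the *nodes* are
$$k_j=k_0+T(Nj^2+j)\quad(1\le j\le N),\qquad s_\nu=s_*(1+\nu/K)\quad(0\le\nu\le K),$$
where $K=k_N$.

The *lags* $k_j-k_i$, for $1\le i<j\le N$, are distinct multiples of $T$ and are at most $H$. Indeed, $N(j^2-i^2)+(j-i)$ determines $j-i$ by reduction modulo $N$, and then determines $j+i$. By (1),
$$1-\gamma_k\le1/(1600H)\qquad(k\ge k_0).\tag{9}$$

**Lemma 4.2.** There are weights $\omega_\nu>0$ with sum one such that
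$$\sum_\nu\omega_\nu P_{k_j-r,k_i}(s_\nu)=0\qquad(1\le i<j\le N,\ r=1,2).$$

*Proof.* For $s\in[s_*,2s_*]$, put $\phi=\arccos\sqrt s$ and $Q_d=s^{-d/2}P_{k_i+d,k_i}(s)$. Then
$$Q_d=2\sqrt s\,Q_{d-1}-Q_{d-2}+(1-\gamma_{k_i+d-1})(Q_{d-2}-\sqrt s\,Q_{d-1}).$$
Without the last term, the solution is the Chebyshev expression $\sin((d+1)\phi)/\sin\phi$, whose modulus is at most $2$.

By variation of constants and (9), the two solutions differ by at most $\max_{d\le H}|Q_d|/400$ for $d\le H$. Hence this maximum is at most $4$, and the difference is at most $1/100$. For the lag $l=k_j-k_i$, we obtain
$$\begin{aligned}s_*^{-1/2}P_{k_j-1,k_i}(s)&=s^{l/2-1}\big(\chi\sin l\phi+e\big),\\ P_{k_j-1,k_i}(s)-P_{k_j-2,k_i}(s)&=s^{l/2-1}\big(\cos l\phi+e'\big),\end{aligned}$$
where $\chi=\sqrt{s/s_*}/\sin\phi\in[1,2]$ and $|e|,|e'|\le1/50$.

By Stiemke's lemma, it suffices to show that every nontrivial linear combination of these functions is negative at some node. Let $M_l$ be the larger modulus of the two coefficients belonging to lag $l$. The contribution of that lag has modulus at most $4M_ls^{l/2-1}$. It is at most $-\frac12M_ls^{l/2-1}$ whenever $l\phi$ is, modulo $2\pi$, within $1/10$ of a suitable multiple of $\pi/2$.

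The functions $\log M_l+(l/2-1)\log s$ with $M_l>0$ are affine in $\log s$. There are at most $N^2$ of them, and their slopes differ by at least $T/2$. One of them, say that of lag $l$, is maximal on an interval of $\log s$ of length at least $(\log2)/N^2$. On the middle third of this interval, the other lags together contribute at most
$$4N^2\,2^{-T/(6N^2)}M_ls^{l/2-1}<\tfrac12M_ls^{l/2-1}.$$

We have $|d\phi/d\log s|=\frac12\cot\phi\in[\sqrt{s_*}/2,1/2]$. Thus $l\phi$ varies by more than $2\pi+1$ on that middle third, and by at most $H/(2K)<1/10$ between consecutive nodes. Some node in the middle third therefore has the required phase, and the combination is negative there. ∎

Put $\varepsilon=s_*/(3N)$. Given vectors $p_1,\dots,p_{2N}$ and a sign $D\in\{-1,1\}$, define
$$\alpha_j(x)=\langle p_j,x\rangle,\qquad\beta_j(x)=\langle p_{N+j},x\rangle+D\,\mathbf 1_{j=N},\qquad h_1=-\sum_{j=1}^N\alpha_j\beta_j .$$
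We call $\alpha_j$ *port* $j$ and $\beta_j$ *port* $N+j$. The sign $D$ will matter only in Section 5.

**Lemma 4.3.** There are $\sigma\in(0,1)$, a diagonal matrix $S$, vectors $p_\iota$ and, for each $D$, an affine map $\theta\mapsto\hat x^0$ with the following properties.

(i) The last coordinate, called $w$, has $S$-entry $\eta/2$, and all other diagonal entries lie in $[s_*,2s_*]$. The $w$-coordinate is $\varepsilon$ for $p_N$, and zero for $\hat x^0$ and the other $p_\iota$. Moreover, $\|p_N\|^2=\varepsilon+\varepsilon^2$, and $\|p_\iota\|^2=\varepsilon$ for $\iota\ne N$.

(ii) Let
$$\hat x^k=P_{k,0}(S)\hat x^0+\sum_{i\ge1:\ k_i\le k}\sigma^io_i\,P_{k,k_i}(S)p_i,\tag{10}$$
and let $\hat y^k=(1+\gamma_{k-1})\hat x^{k-1}-\gamma_{k-1}\hat x^{k-2}$. Along this sequence, at $k=k_j$,
$$\nabla h_1(\hat y^k)=-\sigma^jC_jp_j,\qquad\Delta_k(h_1)=\sigma^{2j}\|p_j\|^2A_jB_j .$$

*Proof.* **Required values.** Let $n_j$ be the value of $\|p_j\|^2$ specified in (i). For $k=k_j$ and $\gamma=\gamma_{k-1}$, we will arrange that
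$$\begin{aligned}\alpha_j(\hat x^{k-1})&=\sigma^jn_jA_j,&\alpha_j(\hat x^{k-2})&=\sigma^jn_j(1+\gamma)A_j/\gamma,&\alpha_j(S\hat y^k)&=0,\\ \beta_j(\hat x^{k-1})&=\sigma^jB_j,&\beta_j(\hat x^{k-2})&=\sigma^j\big((1+\gamma)B_j-C_j\big)/\gamma,\end{aligned}$$
and that all other ports vanish at $\hat x^{k-1}$ and $\hat x^{k-2}$. Then $\beta_j(\hat y^k)=\sigma^jC_j$, and every other port vanishes at $\hat y^k$. These values imply (ii).

Index the three points by $r$, with $r=1,2$ for $\hat x^{k_j-r}$ and $r=0$ for $S\hat y^{k_j}$. The value required of port $\iota$ has the form
$$\sigma^j\Big(e_{\iota jr}(\theta)+\sum_{i<j}e^i_{\iota jr}\,o_i\Big),$$
where $e_{\iota jr}$ is affine and no coefficient depends on $\sigma$. Set the coefficients to zero where nothing is required. They all vanish unless $\iota\in\{j,N+j\}$.

**The vectors.** For $i<j$ and $r\in\{0,1,2\}$, define a symmetric $2N\times2N$ matrix $Z^{ijr}$. Its entries $(\iota,i)$ and $(i,\iota)$ equal $\sigma^{j-i}e^i_{\iota jr}$ for $\iota\in\{j,N+j\}$, and its other entries are zero.

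The polynomials $P_{k_j-r,k_i}$ have distinct degrees, all at most $K$. Entrywise interpolation therefore gives symmetric matrices $E_\nu$, with zero diagonal and entries $O(\sigma)$, such that
$$\sum_\nu P_{k_j-r,k_i}(s_\nu)E_\nu=Z^{ijr}.$$
Fix $\sigma$ so small that each matrix $\varepsilon\omega_\nu I+E_\nu$ is strictly diagonally dominant, and factor it as $L_\nu^\top L_\nu$.

Stack the matrices $L_\nu$ vertically, and let the $p_\iota$ be the columns. Let $S$ equal $s_\nu$ on the rows of $L_\nu$. Finally, append the coordinate $w$ as in (i). The norms are as stated, and Lemma 4.2 gives
$$\langle p_\iota,P_{k_j-r,k_i}(S)p_i\rangle=\sigma^{j-i}e^i_{\iota jr}\qquad(i<j),$$
except possibly when $r=0$ and $\iota=i$, where nothing is required. Hence the sum in (10) supplies exactly the required terms in $o_1,\dots,o_{j-1}$.

**The initial point.** It remains to obtain
$$\langle p_\iota,P_{k_j-r,0}(S)\hat x^0\rangle=\sigma^je_{\iota jr}(\theta)-D\,\mathbf 1_{\iota=2N}.$$
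Let $\hat x^0_\nu$ be the block of $\hat x^0$ on which $S=s_\nu$. Since $L_\nu$ has independent columns, $L_\nu^\top\hat x^0_\nu$ can be any vector in $\mathbf R^{2N}$. The polynomials $P_{k_j-r,0}$ have distinct degrees, all at most $K$. Interpolation for each $\iota$ gives a solution that is affine in $\theta$. ∎

The last ingredient is a separate block of coordinates, which we call the *clock*.

**Lemma 4.4.** Let $J>K$ be an integer, and let $\Gamma,\delta>0$. There are a diagonal matrix $S'$ and vectors $q,\xi^0\in\mathbf R^{J+1}$ with $2qq^\top\preceq S'\preceq\eta I$ such that $h_2(\xi)=\langle q,\xi\rangle^2$ has the following properties along $\xi^k=P_{k,0}(S')\xi^0$.

(i) At every gate time $k$, the gradient of $h_2$ at the extrapolated point is zero, and $\Delta_k(h_2)=0$.

(ii) At every other time $1\le k\le2J+1$, we have $\Delta_k(h_2)\le-\Gamma$.

(iii) $\|\xi^{2J}\|\le\delta$ and $\|\xi^{2J+1}\|\le\delta$.

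*Proof.* With $U_k=\langle q,\xi^k\rangle$ and $Y_k=(1+\gamma_{k-1})U_{k-1}-\gamma_{k-1}U_{k-2}$, we have
$$\Delta_k(h_2)=2Y_kU_k-Y_k^2-U_{k-1}^2.\tag{11}$$
We first construct an ideal sequence $U_k$. Induction in (4), using (1), shows that for $k\ge1$,
$$P_{k,0}(s)=\sum_{j=\lfloor k/2\rfloor+1}^k(-1)^{k-j}c_{k,j}s^j,\qquad c_{k,j}>0.\tag{12}$$

Define a linear functional $\Lambda$ on polynomials as follows.

- For $0\le k<J$, let $\Lambda(P_{k,0})=0$ if $k+1$ or $k+2$ is a gate time, and $\Lambda(P_{k,0})=(-1)^k$ otherwise.
- Let $\Lambda(s^J)=(-1)^J\Omega$, and let $\Lambda(s^j)=0$ for $j>J$.

By (12), a large enough $\Omega$ gives $(-1)^k\Lambda(P_{k,0})\ge1$ for $J\le k\le2J-1$. Also, $\Lambda(P_{k,0})=0$ for $k\ge2J$.

Suppose that $U_k=\Lambda(P_{k,0})$. At a gate time, $U_{k-1}=U_{k-2}=0$. At any other $k\le2J+1$, the alternating signs give $Y_kU_k\le0$ and
$$|Y_k|=(1+\gamma_{k-1})|U_{k-1}|+\gamma_{k-1}|U_{k-2}|\ge\tfrac12 .$$
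Here we used $\gamma_{k-1}\ge1/2$ whenever $U_{k-1}=0$, which follows from (9). Thus (11) is at most $-1/4$ at these times.

To realize this sequence approximately, take a small $\tau>0$ and put
$$S'=\tau^2\operatorname{diag}(1,\dots,J+1),\qquad q=\frac{\tau}{2J+2}(1,\dots,1)^\top .$$
The matrix inequalities hold once $(J+1)\tau^2\le\eta$.

Choose weights $\psi_\nu$ such that $\Lambda_\tau(P)=\sum_{\nu=1}^{J+1}\psi_\nu P(\tau^2\nu)$ agrees with $\Lambda$ in degrees at most $J$. The Vandermonde system gives $\psi_\nu=O(\tau^{-2J})$. Hence $\Lambda_\tau(P_{k,0})=\Lambda(P_{k,0})+O(\tau^2)$ for $k\le2J+1$, with no error for $k\le J$.

Fix an integer $R\ge\sqrt{8\Gamma}$ and set $\xi^0_\nu=R(2J+2)\psi_\nu/\tau$, so that $U_k=R\Lambda_\tau(P_{k,0})$. Then (i) holds exactly. For small $\tau$, expression (11) is at most $-R^2/8$ at the other times, which proves (ii). For $k\in\{2J,2J+1\}$, the polynomial $P_{k,0}$ is divisible by $s^{J+1}$, so $\xi^k=O(R\tau)$. This proves (iii) for small $\tau$. ∎

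We can now assemble the problem.

*Proof of Theorem 4.1 (i).* Choose an integer $X\ge\|\hat x^0\|+N$, valid for all $\theta\in[0,1]$ and both signs $D$. By (5) and (10), $\|\hat x^k\|\le X$ for all $k$. We also have
$$h_1(0)=0,\qquad\nabla h_1(0)=-Dp_N,\qquad\|\nabla^2h_1\|\le3N\varepsilon=s_* .$$
Since $\|p_N\|\le1$ and $\|\hat y^k\|\le3X$, it follows that $|\Delta_k(h_1)|\le21X^2$ along (10).

Take either sign $D$, and apply Lemma 4.4 with $\Gamma=21X^2$ and any $J>K$ and $\delta>0$. On the product of the two spaces, define $f_1$ by (3) with the matrix $\operatorname{diag}(S,S')$, and put $f_2=f_1+h_1+h_2$. The Hessian bounds on the two blocks show that $(f_1,f_2)\in\mathcal Q_\eta$.

We claim that the run from $(\hat x^0,\xi^0)$ satisfies
$$x^k=(\hat x^k,\xi^k)\qquad(0\le k\le2J+1).\tag{13}$$
Assume this up to time $k-1$. If $k$ is not a gate time, then $\Delta_k(h_1)+\Delta_k(h_2)\le0$, so $x^k=z^k$. If $k=k_j$, then Lemmas 2.1, 4.3 and 4.4 give
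$$x^k=z^k+\sigma^jG(A_j,B_j,C_j)\,(p_j,0)=z^k+\sigma^jo_j\,(p_j,0).$$
In both cases, (6) and (10) prove the claim.

The $w$-coordinate of $x^K$ is therefore $\varepsilon\sigma^No_N$. With square factors $L_\nu$ and $J=K+1$, the dimension is $O(NK)=O(N^7)$. ∎

*Proof of Theorem 4.1 (ii).* In the rational case, the coefficients of $P_{k,j}$ have bit size polynomial in $k$. The weights of Lemma 4.2 are found by solving its equations with the constraints $\omega_\nu\ge1$, which is a feasible linear program, and then normalizing. All interpolations are rational linear systems of polynomial size. Hence the constant in $E_\nu=O(\sigma)$, and then $\sigma$ itself, can be chosen with polynomial bit size.

A symmetric diagonally dominant rational matrix with positive diagonal is a nonnegative rational combination of matrices $vv^\top$. Here each $v$ is a coordinate vector, or the sum or difference of two. Each positive coefficient $n_1/n_2=n_1n_2/n_2^2$ is a sum of $O(1+\log(n_1n_2))$ rational squares, by the binary expansion of $n_1n_2$. This gives rational factors $L_\nu$ with polynomially many rows. The point $\hat x^0$ and the bound $X$ are then obtained by rational linear algebra.

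In Lemma 4.4, the number $\Omega$ and the constants in the $O(\cdot)$ terms are obtained from the coefficients in (12) and the inverse of the Vandermonde matrix on $1,\dots,J+1$. Their bit sizes are polynomial in $J$. Thus $\tau$ and the clock can be computed in time polynomial in $J$ and in the bit sizes of $\Gamma$ and $\delta$. Taking $J=K+1$ and $\delta=1$ finishes the proof. ∎

## 5 Complexity of the limit

Consider two computational problems. The input of both includes a rational pair in $\mathcal Q_\eta$ and a rational $x^0$, written in binary, and an integer $r$ written in unary.

- **Iterate:** given also $k$ in unary, find a rational point within $2^{-r}$ of $x^k$.
- **Limit:** find a rational point within $2^{-r}$ of $x^\infty$.

**Theorem 5.1.** Let $a\in[0,1)$ be rational and $b=a^2/4$.

(i) Iterate and Limit are both polynomial-time Turing equivalent to PosSLP. It is PosSLP-hard even to distinguish $\|x^\infty\|\le1$ from $\|x^\infty\|\ge2$.

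(ii) For every $N$, there are a rational pair in $\mathcal Q_\eta$ and a rational $x^0$, of total bit size polynomial in $N$, such that some initial point within $2^{-2^N}$ of $x^0$ has a limit at distance at least $1$ from $x^\infty$.

We first show that the output of a circuit survives in the limit. The coordinate $w$ decays more slowly than the others, so it dominates when the clock runs out. After that time, Lemma 2.2 (i) is all we need.

**Lemma 5.2.** In the rational case, given a circuit, one can compute in polynomial time a rational pair in $\mathcal Q_\eta$ and a rational affine map $\theta\mapsto x^0$ such that
$$o_N(\theta)=0\ \Rightarrow\ \|x^\infty\|\le1,\qquad o_N(\theta)=1\ \Rightarrow\ \|x^\infty\|\ge2.$$

*Proof.* We use the construction of Section 4 and specify $J$, $D$ and $\delta$. Put $s=\eta/2\le1/4$, $R_k=P_{k,K}(s)$ and $m_k=\max\{|R_k|,|R_{k-1}|\}$ for $k\ge K$. The $w$-coordinate of $\hat x^k$ is $\varepsilon\sigma^No_NR_k$.

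Solving (4) backwards, with $\gamma_k\ge1/2$, gives $m_k\le(3/s)m_{k+1}$. Together with (5), this yields
$$(s/3)^{k-K}\le m_k\le(3/4)^{(k-1-K)/2}.\tag{14}$$

Call $k$ *good* if $|R_k|\ge sm_k/8$. If $k$ is not good, then (4) gives
$$|R_{k+1}|\ge s(m_k/2-2|R_k|)\ge sm_k/4\ge2|R_k|.$$
Hence $|R_{k+2}|\ge s|R_{k+1}|/2$, and $k+2$ is good.

Since $\sqrt{6s_*}\le s/6$, it follows from (5) and (14) that, for $k>K$, the parts of $\hat x^k$ and $\hat x^{k-1}$ other than $w$ have norm at most
$$X(s/6)^{k-1-K}\le(6X/s)\,2^{-(k-K)}m_k .$$
Put $\zeta=\varepsilon\eta/320$. We can therefore compute a good odd $k=2J+1$, with $J>K$ polynomially bounded, such that
$$\rho:=\varepsilon\sigma^Nm_k\le\zeta$$
and these parts have norm at most $\zeta\rho/2$. Take $D=\operatorname{sign}R_k$ and $\delta=\zeta\rho/2$. By (13) and Lemma 4.4 (iii), the parts of $x^k$ and $x^{k-1}$ other than $w$ have norm at most $\zeta\rho$.

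If $o_N=0$, then $\|x^k\|,\|x^{k-1}\|\le\zeta\rho$. Lemma 2.2 (i) gives
$$\tfrac14\|x^\infty\|^2\le f_1(x^\infty)\le\tfrac32\zeta^2\rho^2,$$
so $\|x^\infty\|\le3\zeta\rho$.

If $o_N=1$, then $\|x^k\|,\|x^{k-1}\|\le2\rho$. We have $f_2(0)=0$, and $\nabla f_2(0)=-D(p_N,0)$ has norm at most one. Since $k$ is good,
$$\langle\nabla f_2(0),x^k\rangle\le-\varepsilon s\rho/8+\zeta\rho=-19\zeta\rho .$$
Convexity, the Hessian bound and Lemma 2.2 (i) now give
$$-\|x^\infty\|\le f_2(x^\infty)\le-19\zeta\rho+2\rho^2+4\rho^2\le-13\zeta\rho .$$

Finally, let $c=3\zeta\rho$. Replace $f_i(x)$ by $c^{-2}f_i(cx)$ and $x^0$ by $x^0/c$. This preserves the Hessians and divides every iterate by $c$. The running time is polynomial by the proof of Theorem 4.1 (ii). ∎

It remains to build the circuits.

**Lemma 5.3.**

(i) Let $e$ be an affine function of the input and earlier gate values. With $O(N)$ further gates, one can output $0$ when $e\le0$ and $1$ when $e\ge2^{-2^N}$.

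(ii) From a straight-line program of length $N$, one can compute in polynomial time a circuit whose output is $1$ if $Z_N>0$ and $0$ otherwise.

*Proof.* The gate $G(A,B,1)$ multiplies numbers in $[0,1]$.

(i) Compute $d_i=2^{-2^i}$ for $0\le i\le N$ by repeated squaring. Put $e_N=e$ and $e_{i-1}=G(e_i,1,d_{i-1})$. If $e_i\le0$, then $e_{i-1}=0$. If $e_i\ge d_i=d_{i-1}^2$, then $e_{i-1}=d_{i-1}$. The required output is $G(2e_0,1,1)$.

(ii) Represent $Z_i=(U_i-V_i)/W_i$ with $U_i,V_i\in[0,1]$ and $W_i\in(0,1]$, starting from $(1,0,1)$. For $Z_j+Z_l$ and $Z_jZ_l$, use respectively
$$\tfrac12\big(U_jW_l+U_lW_j,\ V_jW_l+V_lW_j,\ W_jW_l\big),\qquad\tfrac12\big(U_jU_l+V_jV_l,\ U_jV_l+V_jU_l,\ W_jW_l\big).$$
For a difference, exchange $U_l$ and $V_l$ in the first formula. Each instruction takes five gates, and $W_i\ge2^{1-2^i}$ by induction.

Since $Z_N$ is an integer, $U_N-V_N$ is at least $2^{-2^N}$ if $Z_N>0$, and is nonpositive otherwise. Now apply (i). ∎

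*Proof of Theorem 5.1 (i).* Lemmas 5.2 and 5.3 (ii) reduce PosSLP to the stated gap problem, and hence to Limit. Theorem 4.1 (ii) and Lemma 5.3 (ii) reduce it to Iterate, since the coordinate in question equals either $0$ or the known rational number $c$.

Conversely, by Lemma 2.1, a step consists of polynomially many rational operations and at most three sign tests. Represent each intermediate number by a numerator and a positive denominator in one growing straight-line program. Each operation adds a bounded number of instructions, and a PosSLP oracle decides each test.

This gives a representation of $x^k$ of polynomial length. Lemma 2.2 (ii) bounds $\|x^k\|$, so bisection with the oracle yields its coordinates to the required accuracy. This solves Iterate. The same lemma reduces Limit to Iterate with $k=O(1+r+\log(2+\|\nabla f_1(x^0)\|))$. ∎

*Proof of Theorem 5.1 (ii).* Apply Lemma 5.2 to the circuit of Lemma 5.3 (i), with $e=\theta$ and $N+N_0$ in place of $N$. The inputs $\theta=0$ and $\theta=2^{-2^{N+N_0}}$ give limits at distance at least $1$. The affine map $\theta\mapsto x^0$ has polynomial bit size, so the two initial points are at most
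$$2^{\operatorname{poly}(N+N_0)-2^{N+N_0}}$$
apart. For a large enough constant $N_0$, this is at most $2^{-2^N}$ for all $N$. ∎

**Remark 5.4.** The hardness concerns the particular Pareto point that the method selects. Finding some Pareto point is easy, since minimizing $f_1$ amounts to solving a linear system.

It also concerns running time polynomial in the number of bits. In exact rational arithmetic with a common denominator, each step increases the bit length by at most a constant factor and a polynomial additive term. By Lemma 2.2 (ii), Limit is therefore solvable in time polynomial in the input size and in $2^r(1+\|\nabla f_1(x^0)\|)$.

## 6 Conclusion

We have shown that multi-objective FISTA can halve its Hölder exponent at all steps but one, and can evaluate circuits exactly, on two nearly isotropic quadratic objectives. Both results hold for the whole family $(a,b)$. For rational $a$ and $b=a^2/4$, the convergence theorem of Tanabe, Fukuda and Yamashita can be strengthened on this class to polynomial-time computability of the limit if and only if PosSLP is in P.

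Three questions remain. The complexity result does not cover $b>a^2/4$, which includes the classical FISTA factor, because our construction then uses irrational data in general. The constructions also need growing dimension, and we prove no hardness in fixed dimension. Finally, Theorem 3.1 leaves a factor of two in the exponent.

## References

- E. Allender, P. Bürgisser, J. Kjeldgaard-Pedersen and P. B. Miltersen (2009). On the complexity of numerical analysis. *SIAM J. Comput.* 38.
- A. Attia and T. Koren (2021). Algorithmic instabilities of accelerated gradient descent. arXiv:2102.02167.
- A. Beck and M. Teboulle (2009). A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.* 2.
- R. I. Boţ, J. Fadili and D.-K. Nguyen (2025). The iterates of Nesterov's accelerated algorithm converge in the critical regimes. Preprint.
- P. Bürgisser and G. Jindal (2024). On the hardness of PosSLP. *SODA*.
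- A. Chambolle and C. Dossal (2015). On the convergence of the iterates of the "fast iterative shrinkage/thresholding algorithm". *J. Optim. Theory Appl.* 166.
- V. Chatziafratis, T. Roughgarden and J. R. Wang (2019). On the computational power of online gradient descent. *COLT*.
- K. Etessami and M. Yannakakis (2010). On the complexity of Nash equilibria and other fixed points. *SIAM J. Comput.* 39.
- J. Fearnley and R. Savani (2015). The complexity of the simplex method. *STOC*.
- J. Fliege and B. F. Svaiter (2000). Steepest descent methods for multicriteria optimization. *Math. Methods Oper. Res.* 51.
- Chengzhi Huang (2026). The convergence rate of accelerated proximal gradient methods with general inertial term for convex composite multiobjective optimization. arXiv:2611.06125.
- Chentong Huang and L. Chen (2026). Regularity-aware stochastic MGDA with adaptive per-iterate conflict-avoidant update. arXiv:2607.15412.
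- U. Jang and E. K. Ryu (2025). Point convergence of Nesterov's accelerated gradient method: an AI-assisted proof. Preprint.
- A. Schrijver (1986). *Theory of Linear and Integer Programming*. Wiley.
- B. F. Svaiter (2018). Hölder continuity of the steepest descent direction for multiobjective optimization. arXiv:1802.01402.
- H. Tanabe, E. H. Fukuda and N. Yamashita (2022a). An accelerated proximal gradient method for multiobjective optimization. arXiv:2202.10994.
- H. Tanabe, E. H. Fukuda and N. Yamashita (2022b). A globally convergent fast iterative shrinkage-thresholding algorithm with a new momentum factor for single and multi-objective convex optimization. arXiv:2205.05262.
- S. P. Tarasov and M. N. Vyalyi (2008). Semidefinite programming and arithmetic circuit evaluation. *Discrete Appl. Math.* 156.
- Y. Yin (2025). Point convergence analysis of the accelerated gradient method for multiobjective optimization: continuous and discrete. arXiv:2510.26382.
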